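# The Approximability of the Lovász Theta SDP under Low-rank Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rank-$r$ Burer–Monteiro formulation of the Lovász theta SDP of an $n$-vertex graph. Solving the SDP on blocks of $r$ vertices approximates the optimal value of this formulation within a factor $O(n/r)$. We prove that, for $n^{2/3}\le r\le n^{1-\epsilon}$, no polynomial-time algorithm achieves the factor $n^{1-\epsilon}/r$ unless NP has randomized quasi-polynomial algorithms. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we rule out the factor $(n/r)^{\gamma}$ at every rank $r\le n^{1-\epsilon}$, where $\gamma>0$ is an absolute constant, and the factor $n^{1-\epsilon}$ at ranks $n^{o(1)}$. The main tool is an unconditional construction, for $n^{2/3}\le r\le n$, of graphs whose optimal value falls by a factor $(n/r)2^{-O(\sqrt{\log n})}$ when the rank is divided by only $2^{O(\sqrt{\log n})}$.

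**Keywords:** semidefinite programming, low-rank factorization, Lovász theta number, orthogonal representations, hardness of approximation.

## 1 Introduction

Low-rank factorization has become a standard way of solving large semidefinite programs (SDPs). The method of Burer and Monteiro [6] substitutes $RR^T$ for the matrix variable, where $R$ has $r$ columns. If the SDP has $m$ constraints and $\bar r$ is the largest integer with $\bar r(\bar r+1)/2\le m$, then $\bar r$ columns preserve the optimal value [2, 24]. Since the cost of an iteration grows with $r$, one would like to use fewer.

The experiments in [6] gave two different answers on this point. Small ranks worked well for the maximum cut SDP. For the Lovász theta SDP [20], the problems with $r\ll\bar r$ were so difficult that the authors chose to work at $\bar r$ throughout. The present paper shows that, in the worst case, this difficulty belongs to the problem itself.

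The maximum cut observation is now well understood. Mei, Misiakiewicz, Montanari, and Oliveira [21] proved that every local optimum at rank $r$ has relative error $O(1/r)$; see [5] for related rounding and hardness results. For general smooth SDPs, second-order critical points are generically optimal above $\bar r$ [4], and neither the rank bound nor genericity can be dropped [27, 23]. Bounds on the objective gap of second-order points, for a class that includes weighted theta SDPs, are studied in [29]. None of these results determines what an arbitrary algorithm can achieve on the theta problem at a prescribed rank.

For a graph $G=(V,E)$ with $n$ vertices, that problem is

$$\vartheta_r(G)=\max\left\{(ee^T)\bullet(RR^T):\ \|R\|_F=1,\ \langle R_v,R_w\rangle=0\ \ \forall\,vw\in E,\ R\in\Re^{n\times r}\right\},\tag{1}$$

where $R_v$ is the row indexed by $v$. It interpolates between the stability number $\alpha=\vartheta_1=\vartheta_2$ [7] and the theta number $\vartheta=\vartheta_n$.

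The stability number is hard to approximate within $n^{1-\epsilon}$, by the theorems of Håstad [16] and Zuckerman [28]. Grouping the rows of $R$ by sign pattern gives $\vartheta_r\le3^r\alpha$, which carries polynomial hardness only as far as logarithmic ranks. Hardness is also known for the related orthogonality dimension, in constant dimensions [8], and for rank problems over finite fields [15]. We know of no earlier polynomial-factor hardness for (1) at polynomial rank.

We address three questions.

**Q1** How much of $\vartheta(G)$ can be lost by using only $r$ columns?

**Q2** Does (1) admit a constant-factor approximation at some polynomial rank, as the maximum cut problem does at every rank?

**Q3** What is the best approximation factor available at rank $r$?

For Q1, the loss is at most $\lceil n/r\rceil$, and for $n^{2/3}\le r\le n$ this is attained up to a factor $2^{O(\sqrt{\log n})}$ (Corollary 3.5). This is an analogue at large ranks of Feige's theorem [12] for $r=1$. A uniformly random graph loses only $O(\sqrt{n/r})$, by [17].

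For Q2, the answer is negative at every rank $r\le n^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Even the factor $(n/r)^\gamma$ is out of reach, for an absolute constant $\gamma>0$ (Theorem 4.5).

Our main result answers Q3 for $n^{2/3}\le r\le n^{1-\epsilon}$. Unless NP has randomized quasi-polynomial algorithms, the best factor is $n/r$, up to arbitrarily small powers of $n$ (Theorem 4.3). Thus no efficient method substantially improves on splitting the graph into blocks of $r$ vertices and keeping the best block. The same conclusion holds for $r=n^{o(1)}$ if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 4.4). We do not determine the exact exponent for $r=n^\delta$ with $0<\delta<2/3$.

The obstacle to such results is that spare dimensions let a feasible point of (1) place conflicting vertices in orthogonal subspaces. We remove the spare dimensions. We construct a graph that has a large value at rank $r$, but on which every solution of appreciably smaller rank has a small value. After a hard instance is superimposed on this graph, a good solution can no longer afford to divide $\Re^r$ among many conflicting alternatives.

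Section 2 gives elementary bounds and the block algorithm. Section 3 constructs the graphs just described, and Section 4 proves the hardness results. Section 5 discusses what remains open.

### 1.1 Notation and terminology

We write $e$ for the all-ones vector, $A\bullet B=\operatorname{trace}(A^TB)$, and $\log=\log_2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The subgraph induced by $S$ is $G[S]$, and $R_S$ consists of the rows of $R$ indexed by $S$.

A matrix $R$ is *admissible* for $G$ if the rows of adjacent vertices are orthogonal. Its *value* is

$$\operatorname{val}(R)=\Big\|\sum_vR_v\Big\|^2\Big/\|R\|_F^2,\qquad \operatorname{val}(0)=0.$$

Thus $\vartheta_r(G)$ is the largest value of an admissible matrix of rank at most $r$. Deleting vertices or adding edges cannot increase $\vartheta_r$.

In complexity statements, $r=r(n)$ is a positive integer computable in time polynomial in $n$. An algorithm *approximates $\vartheta_r$ within $F$* if, with probability at least $2/3$, it returns a number in $[\vartheta_r/F,\vartheta_r]$. "With high probability" means with probability $1-o(1)$, and $n$ is always sufficiently large.

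We use three standard facts.

- **(F1)** A binomial random variable $X$ satisfies $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathrm EX$.
- **(F2)** Let $M$ be a symmetric $s\times s$ matrix whose entries on and above the diagonal are independent, have mean zero, and are bounded by $B$ in absolute value. Then $\|M\|\le O(B)(\sqrt s+x)$ with probability at least $1-4\exp(-x^2)$ [26, Corollary 4.4.8].
- **(F3)** A list of $L$ real polynomials of degree at most $D$ in $y$ variables has at most $(LD+1)^y$ zero patterns [25].

## 2 The Rank-restricted Theta Problem

In this section, we collect the estimates on $\operatorname{val}$ that are used throughout and derive the approximation algorithm.

### 2.1 Elementary bounds

**Proposition 2.1** *The following statements hold.*

*(a) Let $c$ and $u_v$, $v\in S$, be unit vectors in $\Re^r$, with $u_v\perp u_w$ on the edges of $G[S]$. Then $\vartheta_r(G)\ge\sum_{v\in S}\langle c,u_v\rangle^2$.*

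*(b) If $S_1,\ldots,S_k$ partition $V$, then $\operatorname{val}(R)\le\sum_i\operatorname{val}(R_{S_i})$.*

*(c) If $M$ is symmetric and $M_{vw}=1$ whenever $\langle R_v,R_w\rangle\ne0$, then $\operatorname{val}(R)\le\|M\|$.*

**Proof.** For (a), take $R_v=\langle c,u_v\rangle u_v$ on $S$ and zero elsewhere. Both $\|R\|_F^2$ and $\langle c,\sum_vR_v\rangle$ equal the stated sum. For (b), apply the Cauchy–Schwarz inequality to

$$\Big\|\sum_vR_v\Big\|\le\sum_i\operatorname{val}(R_{S_i})^{1/2}\|R_{S_i}\|_F.$$

For (c), note that $\|\sum_vR_v\|^2=M\bullet(RR^T)$. ∎

In particular, (b) shows that $\operatorname{val}(R)$ is at most the number of nonzero rows of $R$.

### 2.2 The block algorithm

**Proposition 2.2** *Let $r\le n$, and partition $V$ into $k=\lceil n/r\rceil$ sets $S_i$ of at most $r$ vertices. Then*

$$\vartheta(G)/k\le\max_i\vartheta(G[S_i])\le\vartheta_r(G)\le\vartheta(G).$$

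*Consequently, $\vartheta_r$ can be approximated within $3n/r$ in polynomial time.*

**Proof.** The first inequality follows from Proposition 2.1(b). The second holds because a matrix with at most $r$ nonzero rows has rank at most $r$. Finally, $k\le2n/r$, and each $\vartheta(G[S_i])$ can be computed to any fixed relative accuracy in polynomial time. ∎

## 3 Graphs with a Sharp Rank Threshold

This section proves the following theorem, on which our results for large ranks rest. Throughout,

$$\lambda=\lceil\sqrt{\log n}\,\rceil,\qquad K=2^{C_0\lambda},$$

where $C_0$ is a sufficiently large absolute integer. The constants implicit in this section do not depend on $C_0$.

**Theorem 3.1** *Given integers $n^{2/3}\le r\le n$, one can sample in polynomial time a graph $H$ on $n$ vertices which, with high probability, has the following properties.*

*(i) There are unit vectors $c,u_v\in\Re^r$ such that $u_v\perp u_w$ on the edges of $H$ and $\langle c,u_v\rangle^2\ge1/(K\sqrt r)$ for all $v$.*

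*(ii) $\vartheta(H[S])\le K\sqrt r$ whenever $|S|\le r$.*

*(iii) Every admissible matrix for $H$ of rank at most $r/K$ has value at most $K\sqrt r$.*

### 3.1 The construction

Set

$$b=32\lambda,\qquad J=4b+1,\qquad d=\lfloor(r-1)/J\rfloor,\qquad s_0=\lfloor2^{-\lambda}d\rfloor,\qquad\rho=2^{-J}.$$

For $j=1,\ldots,J$, independently choose a uniformly random map $h_j:V\to\{1,\ldots,d\}$ and a symmetric $d\times d$ matrix $\Xi_j$ with zero diagonal and independent uniform signs above the diagonal.

The sets $h_j^{-1}(a)$, indexed by the pairs $(j,a)$, are called *cells*. Two vertices *collide* if they lie in a common cell; in particular, a vertex collides with itself. The edges of $H$ are the noncolliding pairs $vw$ for which

$$\sum_{j=1}^J\Xi_j\big(h_j(v),h_j(w)\big)=-1.\tag{2}$$

By (F1), with high probability every cell has at most $6n/d+3\log n$ vertices. Since $n/r\le\sqrt r$, the number of vertices colliding with any given vertex is then at most

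$$\Delta=J(6n/d+3\log n)\le2^{O(\lambda)}\sqrt r.\tag{3}$$

This estimate is the reason for the restriction $r\ge n^{2/3}$.

### 3.2 Spread sets

Equation (2) gives $H$ a representation in $\Re^r$, as we verify in Section 3.4. We first show that, on sets somewhat smaller than $r$, the graph nevertheless behaves as if its edges were independent.

A cell is *shared in $S$* if it contains at least two vertices of $S$. The set $S$ is *spread* if each of its vertices lies in at most $b$ cells shared in $S$. Subsets of spread sets are spread.

**Proposition 3.2** *With high probability, every set $S$ with $|S|\le s_0$ has at most $|S|/4$ vertices that lie in more than $b$ cells shared in $S$.*

**Proof.** Fix $S$ of size $s$, and reveal the $Js$ values $h_j(v)$, $v\in S$, one at a time. Call a value a repeat if $h_j$ has already taken it. Each value is a repeat with conditional probability at most $s/d\le2^{-\lambda}$. The probability of at least $4\lambda s$ repeats is therefore at most

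$$2^{Js}2^{-4\lambda^2s}\le n^{-3s}.$$

There are at most $n^s$ sets of size $s$, so with high probability no set has that many repeats. The number of incidences between $S$ and its shared cells is at most twice the number of repeats, and hence at most $8\lambda s=bs/4$. The claim follows. ∎

From now on, fix maps $h_j$ satisfying (3) and Proposition 3.2. Only the matrices $\Xi_j$ remain random.

**Proposition 3.3** *For each spread set $S$, the graph $H[S]$ can be coupled so as to contain a graph in which each noncolliding pair of $S$ is an edge independently with probability $\rho$.*

**Proof.** For a noncolliding pair $vw$ in $S$, call $j$ private if neither $v$ nor $w$ has its $j$-th cell shared in $S$. The corresponding entry in (2) is used by no other pair in $S$. Condition on all entries that are not private to any pair. The edge indicators are then independent.

A given pair has $k\le2b$ nonprivate terms. Their sum $\sigma$ satisfies $|\sigma|\le k$ and $\sigma\equiv k\pmod 2$. Since $J$ is odd and $J-k\ge k+1$, some choice of the $J-k$ private signs has sum $-1-\sigma$. Each conditional edge probability is thus at least $2^{-J}$. ∎

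### 3.3 Low-rank matrices with random zeros

We next need a rank bound whose failure probability is small enough for a union bound over vertex sets. The sparse-basis argument below is due to Golovnev, Regev, and Weinstein [14], and its combination with zero patterns is from [1, 22]. We apply it to many disjoint submatrices to obtain the required probability.

**Proposition 3.4** *Let $1\le t\le n$ and $\eta=\rho/(1000\ln n)$. Mark each off-diagonal position of a $t\times t$ array independently with probability $\rho$. With probability at least $1-n^{-3t}$, every real matrix with no zero on its diagonal and with zeros at all marked positions has rank greater than $\eta t$.*

**Proof.** Let $B$ be a matrix whose rows and columns are indexed by the same nonempty subset of $\{1,\ldots,t\}$. Suppose it has order $u$, rank $k$, and $z$ nonzero entries. Call $B$ *critical* if it has no zero on its diagonal, $k\le2\eta u$, and no principal submatrix has a smaller ratio of rank to order. We count the possible supports of critical matrices.

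Join distinct indices $i,j$ if $B_{ij}\ne0$ or $B_{ji}\ne0$. This graph has at most $z-u$ edges and no stable set larger than $k$. Turán's theorem gives

$$z\ge\frac{u^2}{2k}\ge\frac{u}{4\eta}.\tag{4}$$

By criticality, any $x$ rows of $B$ have rank at least $xk/u$. Choose a row basis greedily, in increasing order of the number of nonzeros. For every $\ell$, the number of basis rows with more than $\ell$ nonzeros is then at most $k/u$ times the number of all such rows. Summing over $\ell$ shows that the basis has at most $zk/u$ nonzeros. The same holds for a column basis. Together, the two bases contain at most $y=\lfloor4\eta z\rfloor$ nonzeros, and $u\le y$ by (4).

There are at most $n^{3y}$ choices for the index sets of $B$ and of the two bases. There are at most $n^{2y}$ choices for the positions of the nonzeros in the bases. Let $P$ consist of the basis columns, $T$ of the basis rows, and $Q$ of their intersection. Then $Q$ is nonsingular and

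$$\det(Q)\,B=P\operatorname{adj}(Q)\,T.$$

The entries on the right are polynomials of degree at most $k+1$ in at most $y$ variables. By (F3), they have at most $n^{4y}$ zero patterns. Hence there are at most $n^{9y}\le\exp(0.036\rho z)$ critical supports of size $z$.

Each such support avoids the marks with probability $(1-\rho)^{z-u}\le\exp(-0.9\rho z)$. By (4), $\exp(-0.8\rho z)\le n^{-200u}$. Summing over $z\le n^2$, we find that the probabilities of avoiding the marks, added over all critical supports of order $u$, total at most $n^{-198u}$.

Now suppose that a matrix as in the statement has rank at most $\eta t$. Every principal submatrix of order at least $t/2$ contains a critical one, namely a principal submatrix that minimizes the ratio of rank to order. Removing these successively gives critical supports on disjoint index sets, of total order $U\ge t/2$, all avoiding the marks. Marks on disjoint index sets are independent, and $U$ has fewer than $2^U$ compositions. The probability of this event is therefore at most

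$$\sum_{U\ge t/2}2^Un^{-198U}\le n^{-3t}.\qquad∎$$

### 3.4 Proof of Theorem 3.1

**Property (i).** By (F2), with high probability $\|\Xi_j\|\le C_1\sqrt d$ for all $j$, where $C_1$ is absolute. Put $\tau=1/(C_1\sqrt d)$. Then $I+\tau\Xi_j$ is the Gram matrix of unit vectors $y_{j,1},\ldots,y_{j,d}\in\Re^d$. Define

$$u_v=(\tau+J)^{-1/2}\big(\sqrt\tau,\ y_{1,h_1(v)},\ldots,y_{J,h_J(v)}\big)\in\Re^{1+Jd}\subseteq\Re^r.$$

Equation (2) makes these vectors orthogonal on the edges. If $c$ is the first coordinate vector, then $\langle c,u_v\rangle^2=\tau/(\tau+J)\ge1/(K\sqrt r)$.

**Property (ii).** Let $S$ be spread, with $|S|=s\le s_0$, and let $H'\subseteq H[S]$ be the graph of Proposition 3.3. Let $M_1$ be the indicator matrix of the colliding pairs in $S$, so that $\|M_1\|\le\Delta$. Let $M_2$ vanish on colliding pairs and equal $1-\rho^{-1}\mathbf 1[vw\in H']$ elsewhere.

The matrix $M_1+M_2$ equals one on the diagonal and on the nonedges of $H[S]$. By (F2) and Proposition 2.1(c), with probability at least $1-4n^{-3s}$,

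$$\vartheta(H[S])\le\Delta+O\big(\rho^{-1}\sqrt{s\log n}\,\big)\le2^{O(\lambda)}\sqrt r.$$

With high probability, this holds for all such $S$ simultaneously.

By Proposition 3.2, any set of size at most $s_0$ has a spread subset containing at least three quarters of its vertices. It can therefore be partitioned into $O(\log n)$ spread sets. Since $r/s_0=2^{O(\lambda)}$, Proposition 2.1(b) yields

$$\vartheta(H[S])\le2^{O(\lambda)}\sqrt r\qquad\text{for all }|S|\le r.\tag{5}$$

**Property (iii).** Call a sequence $v_1,\ldots,v_t,w_1,\ldots,w_t$ of distinct vertices *separated* if it forms a spread set and no $v_i$ collides with any $w_j$. There are at most $n^{2t}$ such sequences. By Propositions 3.3 and 3.4, the following holds with high probability.

> (∗) For every separated sequence, each $t\times t$ matrix $A$ with no zero on its diagonal, and with $A_{ij}=0$ whenever $v_iw_j$ is an edge of $H$, has rank greater than $\eta t$.

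Let $R$ be admissible and of rank at most $r/K$. Call a pair $vw$ *active* if it does not collide and $\langle R_v,R_w\rangle\ne0$. We claim that there is no matching of $t_0=\lfloor s_0/2\rfloor$ active pairs.

Suppose there is one. Apply Proposition 3.2 to its $2t_0$ vertices, and discard every pair that contains an exceptional vertex. At least $t_0/2$ pairs $v_iw_i$ remain, and their vertices form a spread set $S$.

Label each cell shared in $S$ "left" or "right" independently and uniformly. Keep the pair $v_iw_i$ if all shared cells containing $v_i$ are left and all those containing $w_i$ are right. Since $v_i$ and $w_i$ have no common cell, this happens with probability at least $4^{-b}$. Some labeling therefore keeps $t\ge4^{-b}t_0/2$ pairs, and the pairs kept form a separated sequence. Applying (∗) to $A_{ij}=\langle R_{v_i},R_{w_j}\rangle$ gives

$$\operatorname{rank}(R)>\eta\,4^{-b}t_0/2\ge2^{-O(\lambda)}r.$$

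For large $C_0$ this is a contradiction, and the claim follows.

The vertex set $T$ of a maximal matching of active pairs thus has at most $r$ elements, and it meets every active pair. By (5), $\operatorname{val}(R_T)\le2^{O(\lambda)}\sqrt r$. Outside $T$, nonzero inner products occur only on colliding pairs, so $\operatorname{val}(R_{V\setminus T})\le\Delta$ by Proposition 2.1(c). Adding the two bounds proves (iii) for large $C_0$. ∎

The theorem answers Q1 without any complexity assumption.

**Corollary 3.5** *For $n^{2/3}\le r\le n$, the maximum of $\vartheta(G)/\vartheta_r(G)$ over $n$-vertex graphs lies between $n/(K^3r)$ and $\lceil n/r\rceil$.*

**Proof.** The upper bound is Proposition 2.2. The lower bound is trivial if $Kr>n$. Otherwise, apply Theorem 3.1 at rank $Kr$. Properties (i) and (iii) give $\vartheta(H)\ge n/(K\sqrt{Kr})$ and $\vartheta_r(H)\le K\sqrt{Kr}$. ∎

## 4 Hardness Results

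In this section, we superimpose hard instances on the graph $H$. The instances are sampled from graph products, following Berman and Schnitger [3].

### 4.1 Subspace representations

Let $\Gamma$ be a graph with $N$ vertices, and put $a(\Gamma)=\alpha(\Gamma)/N$. The graph $\Gamma^t$ has vertex set $V(\Gamma)^t$, and two tuples are adjacent if they are adjacent in some coordinate. Clearly $a(\Gamma^t)\ge a(\Gamma)^t$.

A *representation* of $\Gamma$ in $\Re^k$ assigns to each vertex $x$ a subspace $W_x$, possibly zero, so that adjacent vertices receive orthogonal subspaces. A vertex is *heavy* if $\dim W_x>k/K$. Let $\beta_K(\Gamma)$ be the largest fraction of heavy vertices in any representation, in any dimension.

The next proof uses successive intersections, as in the study of projective rank under graph products [9].

**Proposition 4.1** *Suppose $a(\Gamma)\le2^{-p}$ for an integer $p\ge1$. Let $W^1,\ldots,W^t$ be representations of $\Gamma$ in $\Re^k$. For a uniformly random $x\in V(\Gamma)^t$,*

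$$\mathrm E\Big[\Big(\dim\bigcap_{i=1}^tW^i_{x_i}\Big)^p\Big]\le k^p\,2^{-(p-1)t}.\tag{6}$$

*Moreover, $\beta_K(\Gamma^t)\le K^p2^{-(p-1)t}$.*

**Proof.** Condition on $x_1,\ldots,x_{i-1}$, and let $U$ be the intersection of the corresponding subspaces. The subspaces $U\cap W^i_y$ represent $\Gamma$ in $U$. The vertices $y$ for which this subspace has more than half the dimension of $U$ form a stable set. Hence

$$\mathrm E_y\big[(\dim (U\cap W^i_y))^p\big]\le\big(a(\Gamma)+2^{-p}\big)(\dim U)^p\le2^{-(p-1)}(\dim U)^p,$$

and (6) follows by induction.

Given a representation $W$ of $\Gamma^t$, let $W^i_y$ be the sum of the subspaces $W_x$ with $x_i=y$. Each $W^i$ represents $\Gamma$, and $W_x\subseteq\bigcap_iW^i_{x_i}$. Markov's inequality and (6) give the second claim. ∎

### 4.2 Combining the two graphs

Let $n$, $r$, and $H$ be as in Theorem 3.1, and let $\Gamma$ have $N$ vertices. Give each vertex $v$ of $H$ an independent uniform label $x(v)\in V(\Gamma)^j$. Form $G$ from $H$ by adding the edge $vw$ whenever $x(v)$ and $x(w)$ are adjacent in $\Gamma^j$.

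**Proposition 4.2** *Each of the following holds with high probability.*

*(a) If $a(\Gamma)\ge a$ and $a^jn\to\infty$, then $\vartheta_r(G)\ge a^jn/(2K\sqrt r)$.*

*(b) If $\beta_K(\Gamma)^j\,n\le r$ and $jN\le r$, then $\vartheta_r(G)\le(jN+6)K\sqrt r$.*

**Proof.** For (a), let $I$ be a maximum stable set of $\Gamma$, and let $S=\{v:x(v)\in I^j\}$. With high probability $|S|\ge a^jn/2$. Since $G[S]=H[S]$, the claim follows from Theorem 3.1(i) and Proposition 2.1(a).

For (b), consider sets $B_1,\ldots,B_j\subseteq V(\Gamma)$, each of density at most $\beta_K(\Gamma)$. The number of vertices with labels in $B_1\times\cdots\times B_j$ is binomial with mean at most $r$. There are at most $2^{jN}\le2^r$ choices of these sets. By (F1), with high probability the number is less than $6r$ for every choice.

Now let $R\in\Re^{n\times r}$ be admissible for $G$, and define

$$W^i_y=\operatorname{span}\{R_v:x_i(v)=y\}.$$

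Each $W^i$ represents $\Gamma$ in $\Re^r$. Let $B_i$ be its set of heavy vertices. The vertices with labels in $B_1\times\cdots\times B_j$ can be split into six sets of size at most $r$. The rows of each set have value at most $K\sqrt r$ by Theorem 3.1(ii).

Assign every remaining vertex $v$ to one pair $(i,y)$ with $x_i(v)=y\notin B_i$. The rows assigned to a given pair span at most $r/K$ dimensions, so their value is at most $K\sqrt r$ by Theorem 3.1(iii). There are at most $jN$ pairs, and Proposition 2.1(b) completes the proof. ∎

### 4.3 Large ranks

We use the following consequence of the 2-to-2 games theorem [18, 11, 19].

> **(H1)** For every fixed integer $p\ge3$, it is NP-hard to distinguish graphs with $a(\Gamma)\ge1/4$ from graphs with $a(\Gamma)\le2^{-p}$.

**Theorem 4.3** *Let $\epsilon>0$ and $n^{2/3}\le r(n)\le n^{1-\epsilon}$. If a polynomial-time algorithm approximates $\vartheta_r$ within $n^{1-\epsilon}/r$, then every problem in NP has a bounded-error randomized algorithm running in time $L^{O(\log L)}$ on inputs of length $L$.*

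**Proof.** Put $p=2+\lceil16/\epsilon\rceil$, and let $\Gamma_0$ be an instance of (H1) with $N_0$ vertices. For a large constant $C$, set

$$n=2^{\lceil(C\log N_0)^2\rceil},\qquad t=2\log K,\qquad\Gamma=\Gamma_0^t.$$

Since $t\le4C_0\sqrt{\log n}$, the graph $\Gamma$ has $N\le n^{4C_0/C}\le n^{\epsilon/4}$ vertices. Let $j$ be the least integer with $K^{(p-2)j}\ge n$. Then $j\le\log n$ and $jN\le r$. Construct $G$ as in Section 4.2.

If $a(\Gamma_0)\ge1/4$, then $a(\Gamma)\ge K^{-4}$, and

$$K^{-4j}\ge K^{-4}n^{-4/(p-2)}\ge K^{-4}n^{-\epsilon/4}.$$

As $K=n^{o(1)}$, Proposition 4.2(a) gives $\vartheta_r(G)\ge n^{1-\epsilon/3}/\sqrt r$ with high probability.

If $a(\Gamma_0)\le2^{-p}$, then $\beta_K(\Gamma)\le K^{2-p}$ by Proposition 4.1, so $\beta_K(\Gamma)^jn\le1$. Proposition 4.2(b) gives $\vartheta_r(G)\le n^{\epsilon/3}\sqrt r$ with high probability.

The ratio of these bounds exceeds $n^{1-\epsilon}/r$. The assumed algorithm therefore distinguishes the two cases in time $n^{O(1)}=N_0^{O(\log N_0)}$. ∎

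### 4.4 Small ranks

At small ranks the graph $H$ is not needed, and the large value can be witnessed by a solution of rank one.

**Theorem 4.4** *Let $\epsilon>0$ and $r(n)\le n^{1/4-\epsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes $n$-vertex graphs with $\alpha(G)\ge n^{1-\epsilon}/r^2$ from those with $\vartheta_r(G)\le n^\epsilon r^2$.*

**Proof.** Put $p=1+\lceil8/\epsilon\rceil$, and let $\Gamma$ be an instance of (H1) with $N$ vertices. Take any polynomially bounded $n\ge N^{2/\epsilon}$, and let $t=\lceil\log(rn^{\epsilon/4})\rceil$. Give $n$ vertices independent uniform labels in $V(\Gamma)^t$, and join two vertices when their labels are adjacent in $\Gamma^t$. Call the result $G$.

If $a(\Gamma)\ge1/4$, then with high probability $\alpha(G)\ge4^{-t}n/2\ge n^{1-\epsilon}/r^2$.

Suppose $a(\Gamma)\le2^{-p}$. For representations $W=(W^1,\ldots,W^t)$ in $\Re^r$, let $Z(W)$ be the set of tuples $x$ with $\bigcap_iW^i_{x_i}\ne\{0\}$. By (6), its density is at most

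$$r^p2^{-(p-1)t}\le r/n^2\le1/n.$$

Let $Q^i_y$ be the orthogonal projection onto $(W^i_y)^\perp$. Then $x\in Z(W)$ if and only if $\det\big(\sum_iQ^i_{x_i}\big)=0$. These determinants are $N^t$ polynomials of degree $r$ in $tNr^2$ variables. By (F3), there are at most $2^D$ distinct sets $Z(W)$, where

$$D=tNr^2\log(rN^t+1)\le n^\epsilon r^2/2.$$

By (F1), with high probability each of these sets contains the labels of at most $2D$ vertices.

For an admissible $R\in\Re^{n\times r}$, define $W$ as in the proof of Proposition 4.2. Every vertex with a nonzero row has its label in $Z(W)$. Hence $\operatorname{val}(R)\le2D$. ∎

For $r=n^{o(1)}$, this rules out the factor $n^{1-\epsilon}$ for every $\epsilon>0$, again matching Proposition 2.2.

### 4.5 Arbitrary ranks

The reduction in Theorem 4.3 is superpolynomial because it needs the power $\Gamma_0^t$ to control $\beta_K$. A proof system over a large alphabet controls $\beta_K$ directly, at the price of a smaller exponent. We use this case of the theorem of Dinur, Fischer, Kindler, Raz, and Safra [10].

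> **(H2)** There are constants $q,\kappa>0$ and a polynomial-time reduction from satisfiability instances of length $L$ to constraint systems with the following properties. Each constraint involves at most $q$ variables, over an alphabet of size $A$ with $\log A=\Theta(\log^{2/3}L)$. A satisfiable instance gives a satisfiable system. Otherwise, no assignment satisfies more than a fraction $A^{-\kappa}$ of the constraints.

**Theorem 4.5** *There is an absolute constant $\gamma>0$ with the following property. Let $\epsilon>0$ and $r(n)\le n^{1-\epsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\vartheta_r$ within $(n/r)^\gamma$.*

**Proof.** Given a satisfiability instance of length $L$, take $n=L^C$ for a large integer $C=C(\epsilon)$, and compute $r$. If $r\le n^{1/5}$, the reduction of Theorem 4.4 with parameter $1/50$ gives a gap of at least $n^{0.16}$. Assume henceforth that $r>n^{1/5}$.

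Apply (H2) to obtain $M$ constraints. We may assume that each is individually satisfiable. Let $\Gamma$ be the graph of [13]: its vertices are the pairs consisting of a constraint and a satisfying assignment of its variables, and two vertices are adjacent if they disagree on a variable. It has $N$ vertices, where $M\le N\le A^qM$. Put $a=M/N$. In the satisfiable case, $a(\Gamma)\ge a$.

Let $n'=\min\{n,\lfloor r^{3/2}\rfloor\}$. Then $(n')^{2/3}\le r\le n'$ and $n'/r\ge(n/r)^{1/10}$. Let $K$ be the parameter of Theorem 3.1 for $n'$ vertices. Since $\log K=O(\sqrt{\log L})$, we have $K^q\le A^{\kappa/2}$ for large $L$.

We bound $\beta_K(\Gamma)$ in the unsatisfiable case. Fix a representation in $\Re^k$. For each variable and each value, sum the subspaces of the vertices that assign that value to the variable. Different values of one variable give orthogonal sums, so fewer than $K$ of them have dimension greater than $k/K$.

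Independently for each variable, choose one such value uniformly, or an arbitrary value if there is none. Every heavy vertex agrees with the resulting assignment with probability at least $K^{-q}$. At most $A^{-\kappa}M$ vertices agree with any one assignment. Therefore

$$\beta_K(\Gamma)\le K^qA^{-\kappa}a\le\beta,\qquad\text{where }\beta=A^{-\kappa/2}a.$$

Since $a\ge A^{-q}$, we have $\beta=n^{-o(1)}$ and $a\ge\beta^{1-\gamma_1}$, where $\gamma_1=\kappa/(2q+\kappa)$. Let $j$ be the least integer with $\beta^jn'\le r$. Then $j=O(\log n)$, and

$$a^jn'\ge\beta^{-j\gamma_1}\beta^jn'\ge(n'/r)^{\gamma_1}\beta r.$$

Take $C$ so large that $N\le n^{\epsilon\gamma_1/40}$. In particular, $jN\le r$. Proposition 4.2 now gives a graph on $n'$ vertices for which the bounds in the two cases have ratio at least

$$\frac{a^jn'}{2K^2r(jN+6)}\ge\frac{n^{-o(1)}(n/r)^{\gamma_1/10}}{N}>(n/r)^{\gamma_1/20}.$$

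Finally, add $n-n'$ vertices, each adjacent to all other vertices. In an admissible matrix, each new row is orthogonal to every other row. The value is therefore a weighted average of $1$ and the value of the old rows, so $\vartheta_r$ is unchanged. The theorem follows with $\gamma=\gamma_1/20$. ∎

## 5 Final Remarks

We have shown that rank plays very different roles in two of the original test problems of [6]. For the maximum cut SDP, a constant rank already gives a small relative error, and local optimization attains it. For the theta SDP at ranks $n^{2/3}\le r\le n^{1-\epsilon}$, both the worst-case loss in value and, under the assumption of Theorem 4.3, the best approximation factor are essentially $n/r$.

Our results concern the worst case and the exactly constrained problem (1). They do not show that the benchmark graphs of [6] are hard, and they do not apply to the nearly feasible iterates of an augmented Lagrangian method.

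Two questions remain. The first is whether Theorem 4.3 holds under a polynomial-time reduction. The second is the correct exponent for $r=n^\delta$ with $0<\delta<2/3$. Our construction cannot give the factor $n/r$ in that range, because every cell is a stable set of about $n/r$ vertices, which then exceeds the value $K\sqrt r$ allowed in Theorem 3.1. Any efficiently samplable family satisfying Theorem 3.1 at these ranks would extend Theorem 4.3 to them by the same reduction.
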